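# Tight Generalization Bounds for Multiplying Matrices Without Multiplying

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned lookup tables can replace the multiply-adds in a matrix product, but the tables are fit on one set of rows and used on another. For MADDNESS (Blalock & Guttag, 2021), the existing bound on the resulting generalization gap grows like $\sqrt n$ in the number $n$ of training rows. We prove a bound that decays like $1/\sqrt n$, together with a matching lower bound. With $C$ codebooks of fixed width, ridge parameter $\lambda$, and exact tables, the worst-case gap on unit-scale data is $\Theta(\sqrt{C/n}+C/\sqrt{\lambda n})$ over a wide range of parameters, with no logarithmic factors. At the default $\lambda=1$, the number of training rows needed is therefore quadratic in $C$. Our upper bound assumes only a second moment. It also covers 8-bit tables and averaging-based aggregation, without any randomness assumption on the rounding errors.

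## 1. Introduction

MADDNESS approximates a product $a^\top b$ by hashing $a$ with $C$ small decision trees and adding up $C$ table entries. Both the trees and the tables are learned from a training matrix. A user can measure the error on that matrix, and needs to know how much larger it will be on new rows.

The main theorem of Blalock & Guttag (2021) bounds this increase in terms of the largest singular value of the training matrix. That singular value grows with the number of rows. As a concrete example, take rows and a vector $b$ of norm $\Theta(1)$, codebooks of fixed width, and $\lambda=1$. The existing bound can then be of order
$$C\sqrt n/512+C^{3/2}\sqrt{\log C},$$
where the first term accounts for rounding the tables. Neither term tends to zero. We show that the correct replacement for the second term is $C/\sqrt n$, and we remove the error floor imposed by the first.

We contribute the following:

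- A generalization guarantee that holds simultaneously for all trees and tables and scales with the observed training error.
- A lower bound for the MADDNESS training procedure itself. For exact tables and fixed codebook width, it matches the guarantee up to a constant.
- A proof that the lower bound persists when the training matrix is nearly rank one. Spectral concentration alone therefore cannot tighten the guarantee, a possibility raised by Blalock & Guttag.

### 1.1 Problem Formulation

Let $\tilde A\in\mathbb R^{n\times D}$ have rows $a_1,\dots,a_n$ drawn independently from a distribution $P$. Fix $b\in\mathbb R^D$ and put $y(a)=a^\top b$. For a function $u$, write $Pu$ for its expectation, $P_nu$ for its average over the training rows, and $\|u\|_{L_p}$ for its $L_p(P)$ norm. Given a learned approximation $\hat y$, our task is to bound
$$\operatorname{gap}(\hat y)\triangleq P|y-\hat y|-P_n|y-\hat y| .$$
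The notation $\lesssim$ hides only universal constants.

## 2. Related Work

### 2.1 Lookup-Based Matrix Multiplication

The closest result is Theorem 4.1 of Blalock & Guttag (2021). Let $\sigma_A$ bound the largest singular value of $\tilde A$ and put $S=\sigma_A\|b\|_2/\sqrt n$. That theorem states that, with probability at least $1-\delta$,
$$\operatorname{gap}(\hat y)\le \frac{CS\sqrt n}{512\sqrt\lambda}+\frac{CS(8+\sqrt\nu)}{\sqrt{8\lambda}},\qquad \nu=C(4\lceil\log_2D\rceil+256)\ln2+\ln\frac1\delta. \tag{1}$$
Since $S^2\ge P_ny^2$, the scale $S$ does not decay with $n$.

Later work has improved the training and hardware of this method (McCarter & Dronen, 2022; Tang et al., 2023; Schönleber et al., 2023). Ordentlich & Polyanskiy (2024) study the rate-distortion limits of quantized matrix products. We are not aware of a later improvement of (1), or of any lower bound for this gap.

### 2.2 General Tools for Generalization

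Uniform empirical Bernstein bounds (Maurer & Pontil, 2009) charge the full range of the predictor for every parameter. In our setting this costs $C^{3/2}/\sqrt{\lambda n}$ up to logarithms, which is too large by a factor of $\sqrt C$. For bounded data, we expect that combining optimistic rates (Srebro et al., 2010) with relative deviation bounds (Cortes et al., 2019) would give the right powers of $C$ and $n$, but with additional powers of $\log n$. Our argument avoids those factors and needs no boundedness.

We use several known techniques:

- sparsifying an ensemble by sampling, due to Maurey and used for margin bounds by Schapire et al. (1998);
- Gaussian PAC-Bayes smoothing (Langford & Shawe-Taylor, 2002);
- localization by rescaling (Bartlett et al., 2005);
- the exchangeability bound on leverage scores (Cohen et al., 2015, Theorem 1).

Vaškevičius & Zhivotovskiy (2023) showed that rare, high-leverage points make constrained least squares suboptimal for squared excess risk. One of our lower bounds exploits such points too, with a different loss and construction. It also uses the classical fact that 0/1 matrices can be exponentially ill-conditioned (see Alon & Vu, 1997).

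## 3. Background: MADDNESS

**Encoding.** The $D$ coordinates are divided into $C$ blocks of width at most $q$. Block $c$ has a depth-four tree $g_c:\mathbb R^D\to\{1,\dots,16\}$, with one split coordinate per level. A tree is stored as four indices and 256 further bits (Blalock & Guttag, 2021, Lemma F.1), so each block has at most $2^{256}q^4$ possible trees. Any other fixed bit count changes only our constants.

**Tree learning.** Trees are grown greedily, one level at a time. Our upper bound does not depend on how this is done. Our lower bound uses two properties of the published rule:

- **(T1)** The split coordinate is one of the four with the largest sum of squared errors (SSE) over the current buckets.
- **(T2)** Each bucket on which that coordinate is nonconstant is cut into two nonempty parts. This holds because thresholds minimize SSE and any such cut strictly reduces it.

**Table construction.** Let $G\in\{0,1\}^{n\times16C}$ hold the one-hot codes of the training rows. Multiplying the ridge-regressed prototypes by $b$ gives the exact tables $w=(G^\top G+\lambda I)^{-1}G^\top\tilde Ab$. They minimize
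$$J(w)=\|\tilde Ab-Gw\|_2^2+\lambda\|w\|_2^2,\qquad\text{so}\qquad J(w)\le J(0)=\|\tilde Ab\|_2^2. \tag{2}$$
In the 8-bit version, the stored entry $T_{c,k}$ is a per-table offset plus $\alpha$ times a byte, and $|T_{c,k}-w_{c,k}|\le\alpha$. The step $\alpha$ is the smallest power of two for which all entries fit, so $\alpha\le4\|w\|_\infty/255$. For exact tables we set $T=w$ and $\alpha=0$.

**Aggregation.** Exact summation outputs $\hat y=f$, where
$$f(a)=\sum_{c=1}^CT_{c,g_c(a)}.$$
The faster version estimates the sum of the bytes by four rounds of rounded pairwise averaging. Each round raises an average by at most $1/2$, so the estimate exceeds the true sum by an amount in $[0,2C]$. The debiasing constant $C$ is then subtracted. Thus $|\hat y-f|\le\rho$ everywhere, with $\rho=\alpha C$ for averaging and $\rho=0$ for exact summation.

## 4. Theoretical Guarantees

### 4.1 A Bound for All Trees and Tables

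Define
$$H=2^{384}q^4,\qquad \kappa=\ln H,\qquad L=\ln\frac e\delta,$$
$$V=C\kappa+L,\qquad \Lambda=\min\Big\{V,\ \kappa\sqrt{C(\kappa+L)}+L\Big\}.$$
Here $H$ bounds the number of (tree, byte table) pairs for one block, and $V\le2\nu$. For fixed $q$ and $\delta$, we have $V=\Theta(C)$ but $\Lambda=\Theta(\sqrt C)$.

**Theorem 4.1 (Generalization Error of Lookup Tables).** *Let $n\ge2$, $p\in[2,\infty]$, $\|y\|_{L_p}<\infty$, and $0<\delta<1$. With probability at least $1-\delta$, the following holds simultaneously for all trees, all real tables with exact summation, and all 8-bit tables with averaging:*
$$\operatorname{gap}(\hat y)\ \lesssim\ \hat e\sqrt{\frac Vn}+\|y\|_{L_p}\Big(\frac Vn\Big)^{1-1/p}+\frac{B\Lambda+\rho V}{n},$$
*where $\hat e^2=\max\{P_n(y-f)^2,\ P_n(y-\hat y)^2\}$ and $B=\sum_c\max_k|T_{c,k}|$.*

The proof is in Appendix A. The quantities $\hat e$, $B$, and $\rho$ are all observable after training. The key point is that the range $B$ is multiplied by $\Lambda$ rather than $V$.

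### 4.2 Ridge-Regressed Tables

**Corollary 4.2 (Generalization Error of MADDNESS).** *Let $n\ge V$, $\lambda>0$, and $s^2=\max\{Py^2,P_ny^2\}$. With probability at least $1-\delta$,*
$$\operatorname{gap}(\hat y)\ \lesssim\ s\sqrt{\frac Vn}+\frac{s\sqrt C\,\Lambda}{\sqrt{\lambda n}}+\alpha C\sqrt{\frac Vn}. \tag{3}$$
*In particular, for exact tables, $q\ge2$, and $\delta=1/100$,*
$$\operatorname{gap}(\hat y)\ \lesssim\ s\left(\sqrt{\frac{C\ln q}{n}}+\frac{C\ln^{3/2}q}{\sqrt{\lambda n}}\right). \tag{4}$$

*Proof.* By (2), the exact tables have root-mean-square training error at most $s$, and $\|w\|_2\le s\sqrt{n/\lambda}$. Hence $\hat e\le s+2\alpha C$ and $B\le s\sqrt{Cn/\lambda}+\alpha C$. Apply Theorem 4.1 with $p=2$, and use $\Lambda/n\le V/n\le\sqrt{V/n}$. ∎

### 4.3 Comparison to the Existing Guarantee

Suppose that $\sigma_A$ is an almost-sure bound. Then $P_ny^2\le S^2$, and taking expectations gives $s\le S$.

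**Overall.** We have $\alpha\le\frac4{255}S\sqrt{n/\lambda}$ and $\Lambda\le V\le2\nu$. So for every $\lambda\le n$, the right side of (3) is $O(\sqrt{V/n})$ times that of (1). Some restriction on $\lambda$ is unavoidable in this comparison: as $\lambda\to\infty$, the right side of (1) vanishes, while the true gap tends to $(P-P_n)|y|$.

**The statistical term.** For fixed $q$ and $\delta$ and for $\lambda\le C$, the first two terms of (3) are smaller than the second term of (1) by a factor of order at least $\sqrt{Cn}$.

**The rounding term.** For bounded data, $\alpha$ stays bounded as $n$ grows. Indeed, a full-column-rank weighted least squares solution is a convex combination of the solutions of the nonsingular square subsystems (Ben-Tal & Teboulle, 1990). Ridge regression is such a problem for the 0/1 matrix obtained by stacking $G$ on $I$. Cramer's rule then gives $\|w\|_\infty\le(16C)!\,\|y\|_{L_\infty}$ for all $n$ and $\lambda$.

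This constant is crude, and in practice one should use the observed $\alpha$. It does show that, for fixed $C$, the bound (3) for the complete 8-bit algorithm is $O(n^{-1/2})$, whereas (1) diverges.

## 5. How Tight Is the Bound?

**Theorem 5.1 (Lower Bound for MADDNESS).** *There is a universal constant $K_0$ with the following property. Let $q\ge20$ and $D=Cq$, and suppose that*
$$C\ge K_0\ln n,\qquad n\ge K_0C\ln D,\qquad 1\le\lambda\le\frac{n}{K_0C}.$$
*Then there are a unit vector $b$ and a distribution with $\|a\|_2\le4$ and $a^\top b\in\{0,1\}$ such that, with probability at least $1/2$, MADDNESS with exact tables has*
$$\operatorname{gap}(\hat y)\ \gtrsim\ \sqrt{\frac{C\ln q}{n}}+\frac{C}{\sqrt{\lambda n}}.$$
*On the same event, $\|\tilde A\|_F^2\le(1+O(1/q))\|\tilde A\|_2^2$.*

The proof is in Appendix B. The first term comes from the trees' choice among equally good coordinates. The second comes from ridge regression extrapolating to combinations of codes that it has not seen.

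Within this parameter range, (4) is tight up to a constant for every fixed $q\ge20$. It is also tight in $q$ whenever $\lambda\ge C\ln^2q$.

With $\lambda=1$ and fixed $q$, order $C^2$ rows suffice to make the gap a small constant. When $C\ln C\ll n\ll C^2$, the test error can tend to infinity, even though always predicting zero has error at most one. Raising $\lambda$ to $C$ brings the number of rows needed for a small gap down to order $C$, though it may increase the training error.

## 6. Discussion and Conclusion

We have determined the worst-case generalization gap of MADDNESS with exact tables as a function of $n$, $C$, and $\lambda$, in the range of Theorem 5.1.

Blalock & Guttag suggested that their guarantee should improve as the singular values of the data become more concentrated. They identified the missing ingredient as a proof that the encoder then makes smaller errors. Neither statement holds without further assumptions. Our hard instances have stable rank $1+O(1/q)$, and in the instance of Appendix B.2 the learned trees force test error at least $1/32$ for every choice of tables. This conclusion uses the top-four heuristic (T1), and we make no claim about other splitting rules.

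There are also things we have not shown. Our lower bound is for exact tables. It extends to exactly summed tables with $O(\log n)$ bits, since $\|w\|_\infty\le\sqrt n$ in our instances, but we do not know whether the rounding term in (3) is tight for 8 bits. For growing block width, a factor of $\ln^{3/2}q$ separates the second terms of our two bounds. Finally, we have not optimized the universal constants.

## A. Proof of the Generalization Guarantee

The proof has two parts. We first show that a residual which is small on the training rows has a light tail under $P$. We then show that, given this tail bound, its absolute mean generalizes.

Throughout, let
$$\varepsilon=V/n,\qquad B_0=V/\Lambda,\qquad \tau=\|y\|_{L_p}\,\varepsilon^{-1/p},\qquad Z_t=\{|y|\le t\tau\}.$$
By Markov's inequality, $P(Z_t^c)\le\varepsilon/t^2$ for all $t\ge1$.

Let $\mathcal S$ be the set of functions obtained by taking any possible tree of any block and labeling its leaves with $\pm1$. Then $|\mathcal S|+1\le CH$. Every table sum $f$ lies in $B\operatorname{conv}\mathcal S$, because $[-1,1]^{16}=\operatorname{conv}\{\pm1\}^{16}$. Also $0\in\operatorname{conv}\mathcal S$.

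### A.1 Bounding the Tail

We begin with a standard PAC-Bayes inequality (see Catoni, 2007).

**Lemma A.1 (Comparing Frequencies).** *Fix a measurable family of sets $E_\omega$ and a distribution $\pi$ on $\omega$. Let $Q$ be the empirical measure of $m$ independent draws from $P$. With probability at least $1-e^{-x}$, every distribution $\mu$ satisfies*
$$\mathbb E_\mu P(E_\omega)\le2\,\mathbb E_\mu Q(E_\omega)+\frac{2(\mathrm{KL}(\mu\|\pi)+x)}{m}.$$

*Proof.* For a fixed set, $\mathbb Ee^{-mQ(E)}=(1-(1-e^{-1})P(E))^m\le e^{-mP(E)/2}$. Put $\xi(\omega)=mP(E_\omega)/2-mQ(E_\omega)$. By Markov's inequality, $\mathbb E_\pi e^\xi\le e^x$ with probability at least $1-e^{-x}$. Now use $\mathbb E_\mu\xi\le\mathrm{KL}(\mu\|\pi)+\ln\mathbb E_\pi e^\xi$. ∎

Next we split the sample. Let $I$ index the first $\lfloor n/2\rfloor$ rows, and let $Q$ be the empirical measure of the others, so that $Q\le2P_n$. Let $\mathcal F$ be the span of $y$ and $\mathcal S$. Define the leverage
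$$\chi(a)=\sup\Big\{u(a)^2:\ u\in\mathcal F,\ \sum_{i\in I}u(a_i)^2\le1\Big\}\in[0,\infty].$$

**Lemma A.2 (Few Rows Have High Leverage).** *Let $M=32H/\delta$. With probability at least $1-\delta/4$, we have $(P+Q)\min\{\chi,1\}\le M\varepsilon$.*

*Proof.* Add a fresh row $a$ to the rows in $I$, and restrict $\mathcal F$ to these $|I|+1$ rows. The diagonal entry at $a$ of the orthogonal projection onto this space is $\chi(a)/(1+\chi(a))$, read as 1 if $\chi(a)=\infty$. The trace is at most $\dim\mathcal F\le VH$. By exchangeability,
$$\mathbb E\min\{\chi(a),1\}\le\frac{2VH}{|I|+1}\le4H\varepsilon.$$
The quantity in the lemma thus has mean at most $8H\varepsilon$. Apply Markov's inequality. ∎

The large factor $M$ will enter only through its logarithm, which takes the place of the usual $\log n$.

**Lemma A.3 (Tail of the Residual).** *With probability at least $1-\delta/2$, the following holds for all $u=\theta y-f$ with $|\theta|\tau\le1$ and $f\in B_0\operatorname{conv}\mathcal S$. If $P_nu^2\le\varepsilon$, then $P(|u|-5)_+\lesssim\varepsilon$.*

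*Proof.* Consider levels $t=2^j$ for $j\ge0$, and let $j_*$ be the number of levels with $4t<B_0$. For each $j<j_*$ we apply Lemma A.1 twice, conditionally on the rows in $I$, with
$$x_j=L+3+j_*-j.$$
The sets and priors will depend only on those rows and on $j$. The failure probabilities sum to at most $\delta/4$. Assume that none of these applications fails and that the conclusion of Lemma A.2 holds.

Fix $j<j_*$ and let $W_t=\{\chi>1/(Mt^2)\}$. Then
$$(P+Q)(W_t)\le M^2t^2\varepsilon,\qquad Q(|u|>t)\le2\varepsilon/t^2. \tag{5}$$

*Low-leverage rows.* Let $\mathcal F_0\subseteq\mathcal F$ consist of the functions that vanish on the rows in $I$. Choose a basis $\psi=(\psi_1,\psi_2,\dots)$ of a complement of $\mathcal F_0$ that is orthonormal for the inner product $\sum_{i\in I}u(a_i)v(a_i)$. Wherever $\chi(a)<\infty$, every function in $\mathcal F_0$ vanishes. At such rows,
$$\chi(a)=\|\psi(a)\|_2^2,\qquad u(a)=\langle z,\psi(a)\rangle,$$
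for a vector $z$ with $\|z\|_2^2=\sum_{i\in I}u(a_i)^2\le V$.

Use Lemma A.1 with
$$E_\omega=\{|\langle\omega,\psi\rangle|>2t\}\setminus W_t,\qquad \pi=N(0,t^2\mathrm{Id}),\qquad \mu=N(z,t^2\mathrm{Id}).$$
The divergence is at most $V/(2t^2)$. At a row $a\notin W_t$, the perturbation $\langle\omega-z,\psi(a)\rangle$ is Gaussian with variance $t^2\chi(a)$. By its fourth moment, it exceeds $t$ in magnitude with probability at most
$$3\chi(a)^2\le\frac{3\min\{\chi(a),1\}}{Mt^2}.$$
This integrates to at most $3\varepsilon/t^2$ under either $P$ or $Q$. Hence
$$P(|u|>3t,\ W_t^c)\le\mathbb E_\mu P(E_\omega)+\frac{3\varepsilon}{t^2},\qquad \mathbb E_\mu Q(E_\omega)\le Q(|u|>t)+\frac{3\varepsilon}{t^2}.$$
Combining these with Lemma A.1 and (5) gives
$$P(|u|>3t,\ W_t^c)\lesssim\frac{\varepsilon}{t^2}+\frac{x_j}n. \tag{6}$$

*High-leverage rows.* Write $f/B_0$ as the mean of a distribution on $\mathcal S$. Let $\tilde f$ be $B_0$ times the average of
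$$k=\big\lceil2(B_0/t)^2\ln(2M^2t^4)\big\rceil$$
independent draws from that distribution. By Hoeffding's inequality, at each row, $|\tilde f-f|>t$ has probability at most $1/(M^2t^4)$. By (5), this integrates over $W_t$ to at most $\varepsilon/t^2$ under either $P$ or $Q$.

We now count the possible $\tilde f$. Since $B_0>4$, we have $\Lambda\ne V$, and so $B_0\le\sqrt{C/(\kappa+L)}+1$. Using $B_0>4$ again gives $B_0^2\lesssim C/(\kappa+L)$. Also $\ln M\lesssim\kappa+L$, and the quantity inside the ceiling exceeds 1. Therefore
$$k\le k'\triangleq K_1C(1+j)/t^2$$
for a universal $K_1\ge1$. The logarithm of the number of size-$k$ multisets from $\mathcal S$ is at most $k\ln(e(1+CH/k))$. This expression increases with $k$, so it is at most
$$k'\ln(e(1+Ht^2))\lesssim V(1+j)^2/t^2.$$

Use Lemma A.1 with $\pi$ uniform on these multisets, $\mu$ the law of the sampled multiset, and the sets $\{|\tilde f|>3t\}\cap W_t\cap Z_t$. The divergence is at most the logarithm just bounded. On $Z_t$ we have $|\theta y|\le t$. There, $|u|>5t$ implies $|f|>4t$, and $|f|>2t$ implies $|u|>t$. The same comparison as for (6) gives
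$$P(|u|>5t,\ W_t\cap Z_t)\lesssim\frac{\varepsilon(1+j)^2}{t^2}+\frac{x_j}n. \tag{7}$$

*Summing the levels.* For $j\ge j_*$ we have $|f|\le4t$, so $|u|>5t$ is impossible on $Z_t$. Combining this with (6), (7), and $P(Z_t^c)\le\varepsilon/t^2$, we obtain
$$P(|u|-5)_+\le\sum_{j\ge0}5\cdot2^jP(|u|>5\cdot2^j)\lesssim\varepsilon\sum_{j\ge0}\frac{(1+j)^2}{2^j}+\frac1n\sum_{j<j_*}2^jx_j.$$
The last sum is $O(B_0L)$. Finally, $B_0L\le V$ because $\Lambda\ge L$. ∎

### A.2 Bounding the Bulk

We use Dudley's inequality in the following form (Vershynin, 2018, Theorem 8.1.6). Suppose a process has sub-Gaussian increments for a pseudometric with covering numbers $\mathcal N(r)$ and diameter $d$. Then, with probability at least $1-2e^{-x}$, all its increments are $O\big(\int_0^\infty\sqrt{\ln\mathcal N(r)}\,dr+d\sqrt x\big)$.

**Lemma A.4 (Unions of Subspaces).** *Fix at most $e^V$ linear spaces of measurable functions, each of dimension at most $V$. With probability at least $1-\delta/2$, every $v$ in their union with $P_nv^2\le\varepsilon$ and $P(|v|-1)_+\le\varepsilon$ satisfies $P|v|-P_n|v|\lesssim\varepsilon$.*

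*Proof.* Define
$$\varphi_1(r)=\min\{|r|,1\},\qquad \varphi_2=\varphi_1^2,\qquad \phi(r)=\varphi_2(r)+2(|r|-1)_+.$$
The Huber function $\phi$ is even and convex, and $\phi(r)\le r^2$. Draw an independent copy $a_1',\dots,a_n'$ of the sample, with empirical measure $P_n'$. Set
$$\Phi(v)=n(P_n+P_n')\phi(v),\qquad X_k(v)=n(P_n'-P_n)\varphi_k(v)\quad(k=1,2).$$

*Chaining.* Fix $m>0$ and one of the spaces. Condition on the unordered pairs $\{a_i,a_i'\}$. This fixes $\Phi$ and makes $X_k$ a sum with independent random signs. Since $|\varphi_k(r)-\varphi_k(r')|\le2\varphi_1(r-r')$, its increments are sub-Gaussian for the pseudometric
$$\Delta(v,v')=\big(n(P_n+P_n')\varphi_2(v-v')\big)^{1/2}\le\Phi(v-v')^{1/2}.$$

Restricted to the $2n$ rows, $\mathcal K=\{\Phi\le m\}$ is a symmetric convex body of dimension at most $V$. For $\eta\le1$, it is covered by $(3/\eta)^V$ translates of $\eta\mathcal K$ centered in $\mathcal K$. By convexity, $\Phi\le\eta m$ on $\eta\mathcal K$. Hence $\mathcal N(r)\le(3m/r^2)^V$ for $r\le\sqrt m$. Also, all of $\mathcal K$ lies within $\Delta$-distance $\sqrt m$ of zero.

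Apply Dudley's inequality with $x=V+L+3$, and take a union bound over $k$ and the spaces. With probability at least $1-\delta/8$,
$$\Phi(v)\le m\quad\Longrightarrow\quad|X_k(v)|\le K_2\sqrt{mV}\quad(k=1,2), \tag{8}$$
where $K_2$ is universal. Take $m$ to be a constant multiple of $V$, large enough that $10V+K_2\sqrt{mV}<m$.

*Localization.* Suppose that (8) holds and that
$$P_nv^2\le\varepsilon,\qquad P_n'(|v|-1)_+\le4\varepsilon. \tag{9}$$
Then
$$\Phi(v)\le V+nP_n'\varphi_2(v)+8V\le10V+X_2(v).$$
Shrinking $v$ toward zero preserves (9). If $\Phi(v)>m$, we could shrink $v$ until $\Phi(v)=m$ and conclude that $m\le10V+K_2\sqrt{mV}<m$. Hence $\Phi(v)\le m$, and so $X_1(v)\le m$ and $X_2(v)\le m$.

*Removing the second sample.* Fix a training sample and a function $v$ satisfying the lemma's two hypotheses. Let $\sigma^2=P\varphi_2(v)$, which bounds the variance of both $\varphi_k(v)$. By Markov's and Chebyshev's inequalities, with probability at least $1/4$ over the second sample, (9) holds and
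$$P_n'\varphi_k(v)\ge P\varphi_k(v)-2\sigma/\sqrt n\quad(k=1,2).$$
If (8) also holds, then $\sigma^2-2\sigma/\sqrt n\le\Phi(v)/n\le m/n$. This gives $\sigma\le(2+\sqrt m)/\sqrt n$, and therefore
$$P|v|\le P\varphi_1(v)+\varepsilon\le P_n|v|+\frac mn+\frac{2(2+\sqrt m)}n+\varepsilon\le P_n|v|+K_3\varepsilon$$
for a universal $K_3$.

So whenever the training sample admits a $v$ violating this last bound, (8) fails with conditional probability at least $1/4$. Such training samples have probability at most $4\cdot\delta/8$. ∎

### A.3 Proof of Theorem 4.1

For each choice of $C$ trees and $C$ byte tables, form the span of $y$, the $16C$ leaf indicators, and the integer output of the averaging routine. There are at most $H^C\le e^V$ such spaces, each of dimension at most $16C+2\le V$. They contain the constants, so their union contains every residual $y-\hat y$ considered in the theorem. With probability at least $1-\delta$, the conclusions of Lemmas A.3 and A.4 both hold.

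Given trees and tables, take any
$$r>\hat e/\sqrt\varepsilon+\tau+B/B_0+\rho.$$
Then $u=(y-f)/r$ satisfies the hypotheses of Lemma A.3. So $P(|u|-5)_+\le K_4\varepsilon$ for a universal $K_4\ge6$.

Put $v=(y-\hat y)/(K_4r)$. Then $P_nv^2\le\varepsilon$ and $|v|\le(|u|+1)/K_4$. The latter gives $(|v|-1)_+\le(|u|-5)_+/K_4$. Lemma A.4 therefore applies and yields $\operatorname{gap}(\hat y)\lesssim r\varepsilon$. Letting $r$ decrease to its lower limit proves the theorem. ∎

## B. Proof of the Lower Bound

We give one construction for each term. Implicit constants do not depend on $K_0$, which is chosen last. The hypotheses force $n,C\ge K_0$. Each construction uses fewer than ten events, and each event fails with probability at most $1/100$ once $K_0$ is large.

Threshold comparisons are exact. Every coordinate takes at most three values, so there are at most $4^{15}q^4$ distinct trees per block on the support. Theorem 4.1 therefore applies to these instances.

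### B.1 Hiding the Target

Each row has a label $y\in\{0,1\}$. There are four *decoy* row types $d_1,\dots,d_4$, each with probability $1/8$ and label 0. All other rows are *ordinary*.

We describe a block by a list of features. Each feature is copied into at least four coordinates, and unused coordinates are zero. By (T1), every split then uses a feature of maximal SSE.

The first block contains four copies of each feature $3\cdot\mathbf 1[d_i]$ and $q-16$ copies of $y$, all scaled by $(q-16)^{-1/2}$. Let $b$ equal $(q-16)^{-1/2}$ on the copies of $y$ and zero elsewhere. Then $\|b\|_2=1$ and $a^\top b=y$.

Scale the other blocks so that their total squared norm is at most $1/q$. Scaling a block does not affect (T1) or (T2), so we ignore these scalings when analyzing the trees. We have $\|a\|_2\le4$ and
$$\|\tilde A\|_F^2\le\|\tilde Ab\|_2^2+O(n/q).$$
On the events used below, $\|\tilde Ab\|_2^2\ge n/20$. This proves the spectral claim of Theorem 5.1.

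On those events, each decoy type and the set of ordinary rows also have at least $n/10$ training rows. Until $d_i$ is split off, it shares a bucket with all ordinary rows. Its feature then has SSE at least $9n/20$, whereas any 0/1 feature has SSE at most $n/4$.

Thus a tree whose other features are 0/1-valued spends one level on each of its decoy features before using any other feature. In particular, the first tree sends all ordinary rows to the same leaf.

### B.2 Overfitting in the Trees

**Lemma B.1 (Maximum of Random Walks).** *Let $Y$ be the maximum of $m\ge2$ independent sums of $N$ random signs. Then $\mathbb EY\ge0$ and $\mathbb EY^2\lesssim N\ln m$. If $N\ge\ln m$, then $\mathbb EY\gtrsim\sqrt{N\ln m}$.*

*Proof.* This is standard. The first claim is immediate, and the second follows from Hoeffding's inequality and a union bound.

For the third, the Paley–Zygmund inequality shows that a sum of $r$ signs is at least $\sqrt r/2$ with probability at least $p_0=3/32$. Divide the $N$ signs into $k=\max\{1,\lfloor\ln m/\ln(1/p_0)\rfloor\}$ groups of size at least $N/(2k)$. Their total is at least $\sqrt{Nk/8}$ with probability at least $p_0^k\ge p_0/m$. Hence $\mathbb EY_+\gtrsim\sqrt{N\ln m}$. By symmetry and $m\ge2$, we have $\Pr(Y<-t)\le\frac12\Pr(Y>t)$ for $t>0$. So $\mathbb EY\ge\frac12\mathbb EY_+$. ∎

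**Lemma B.2 (Selection Term).** *Under the hypotheses of Theorem 5.1, some instance of the form in B.1 has $\operatorname{gap}(\hat y)\gtrsim\sqrt{C\ln q/n}$ with probability at least $1/2$.*

*Proof.* Let $m=\lfloor q/4\rfloor-3\ge2$. Each block $c\ge2$ has the three decoy features $3\cdot\mathbf 1[d_i]$, $i\le3$, and $m$ bit features. The bits are zero on decoys. There are two kinds of ordinary row:

- A *blank* row, with probability $7/16$, has label 0 and all bits zero.
- An *active* row, with probability $1/16$, has label 1. It picks a uniform block $c\ge2$ and fills that block's bits with independent fair coins. All its other bits are zero.

Let $N_c$ count the training rows active in block $c$. Let $N_{cj}$ count those whose $j$th bit is 1. Put
$$N_c^*=\max_jN_{cj},\qquad \Delta_c=\frac{N_c^*}n-\frac1{32(C-1)}.$$
Then
$$n\Delta_c=\max_j\,(N_{cj}-N_c/2)+(N_c-\mathbb EN_c)/2.$$

Apply Lemma B.1 conditionally on $N_c$. Since $N_c\ge n/(32C)\ge\ln m$ with probability at least $1/2$, we get
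$$\mathbb E\Delta_c\gtrsim\sqrt{\frac{\ln m}{Cn}},\qquad \mathbb E\Delta_c^2\lesssim\frac{\ln m}{Cn}.$$
Replacing one row changes $\sum_cN_c^*$ by at most 1, so the Efron–Stein inequality gives $\operatorname{Var}(\sum_c\Delta_c)\le1/n$. By the inequalities of Chebyshev, Markov, and Chernoff, respectively, we may assume that
$$\sum_c\Delta_c\gtrsim\sqrt{\frac{C\ln m}n},\qquad\sum_c\Delta_c^2\lesssim\frac{\ln m}n,\qquad\min_cN_c^*\ge\frac n{64C}. \tag{10}$$
We may also assume that the frequencies of the six row types are within $O(n^{-1/2})$ of their probabilities.

Tree $c\ge2$ spends three levels on decoys. At the fourth level, bit $j$ has SSE $N_{cj}(1-N_{cj}/N')$, where $N'$ is the size of the bucket holding the ordinary rows. Since $N_{cj}\le N'/2$, this SSE increases with $N_{cj}$. The tree therefore picks a bit with count $N_c^*$. Let $E_c$ be the set of rows on which that bit is 1. The sets $E_c$ are disjoint, and $(P_n-P)(E_c)=\Delta_c$.

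The predictor $f$ is constant on each decoy type and on each $E_c$. It takes a single value $\beta$ on all other ordinary rows, which include half of the active rows under $P$. By (2), the total squared training error is at most the number of active rows. Hence $|\beta|\le1/2$ and $|f(d_i)|\le1$.

Let $r_c$ be the value of $|1-f|$ on $E_c$, and let $w_c$ be the weight of the leaf $E_c$ in tree $c$. Optimality of this weight gives $N_c^*r_c=\lambda|w_c|$. Using (2) and (10),
$$\sum_cr_c^2\le\lambda^2\|w\|_2^2\Big(\frac{64C}n\Big)^2\lesssim\frac{\lambda C^2}n\le\frac C{K_0}.$$

The loss can be written as
$$|y-f|=\ell_0-\sum_c\big(|1-\beta|-r_c\big)\mathbf 1[E_c],$$
where $\ell_0\in[0,3/2]$ depends only on which of the six types a row has. Therefore
$$\operatorname{gap}(f)\ge\frac12\sum_c\Delta_c-\Big(\sum_cr_c^2\Big)^{1/2}\Big(\sum_c\Delta_c^2\Big)^{1/2}-O(n^{-1/2}).$$
By (10), the first term dominates when $K_0$ is large. Finally, $\ln m\gtrsim\ln q$. ∎

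### B.3 Extrapolation in the Tables

The second construction uses a chain of rows to force one large table entry. The remaining tables can cancel this entry on the rare rows seen in training, but not on new rare rows.

**Lemma B.3 (Extrapolation Term).** *There is a universal $\gamma_0>0$ such that, under the hypotheses of Theorem 5.1, some instance of the form in B.1 has*
$$\operatorname{gap}(\hat y)\ge\frac{\gamma_0C}{\sqrt{\lambda n}}-2\sqrt{\frac Cn}$$
*with probability at least $1/2$.*

*Proof.* Let $\eta=1/300$, and let $\gamma\le1/4$ be a small universal constant. Choose the integer $R\ge1$ with
$$2^R\le\eta\sqrt{n/\lambda}<2^{R+1}.$$
Every block after the first has a single feature. There are $2(R+1)$ *chain* blocks, holding bits $x_k,x_k'$ for $0\le k\le R$. The remaining $F$ blocks are *free*, with values in $\{0,\pm1\}$. Since $2^R\le\sqrt n$ and $C\ge K_0\ln n$, we have $F\ge C/2$.

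All of these features are zero unless specified below. The ordinary rows are as follows:

- *Chain* rows $z_k$ and $z_k'$ each have probability $2^{-k}/16$. Row $z_k$ has $x_k=1$, and row $z_k'$ has $x_k'=1$. For $k\ge1$, both also have $x_{k-1}=x_{k-1}'=1$. Their label is 1 if $k=0$ and 0 otherwise.
- *Rare* rows have total probability $\gamma C/n$ and label 0. Their free features are independent random signs, and $x_R=x_R'=\xi$ for an independent fair bit $\xi$.
- The *blank* row has label 0 and the remaining probability, which is at least $1/8$.

*Typical samples.* Call the decoy, chain, and blank rows *atoms*. Write $p_z$ and $\hat p_z$ for the probability and training frequency of atom $z$. There are at most $C$ atoms, and $\sum_z1/(np_z)\lesssim n^{-1/2}$. By Chebyshev's and Markov's inequalities, we may assume that
$$\hat p_z\ge\tfrac45p_z\ \text{ for all }z,\qquad\sum_z\frac{(\hat p_z-p_z)^2}{p_z}\le\frac{100C}n. \tag{11}$$

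We may also assume that the number $m$ of rare training rows lies in $[\gamma C/2,\,2\gamma C]$. Their free features form an $m\times F$ matrix $\Sigma$ of independent signs. Its smallest singular value is at least $\sqrt F-O(\sqrt m+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1). For small enough $\gamma$, we may therefore assume that it is at least $\sqrt F/2$. Finally, we assume that both signs occur in every column, which fails with probability at most $2F2^{-m}$.

Every value of every chain or free feature now occurs in training. By (T1) and (T2), each of these trees gives each value its own leaf.

*The training error is small.* Define tables $w^*$ as follows. Give weight $(-2)^k$ to the leaves $x_k=1$ and $x_k'=1$. Give weights $\pm\omega_i$ to the leaves $\pm1$ of free block $i$, where $\omega$ is the minimum-norm solution of
$$\Sigma\omega=-2(-2)^R(\xi_1,\dots,\xi_m)^\top.$$
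Give weight zero to all other leaves.

These tables fit every training row exactly. Moreover $\|\omega\|_2\le2^{R+2}$, so $\|w^*\|_2^2\le36\cdot4^R$. Hence the ridge solution has $J(w)\le J(w^*)\le36\eta^2n$. For its residual $v=f-y$, this and (11) give
$$P_nv^2\le(6\eta)^2,\qquad\sum_zp_zv(z)^2\le(7\eta)^2. \tag{12}$$

*The last chain weight is large.* On ordinary rows,
$$f=\beta+\sum_k(\theta_kx_k+\theta_k'x_k')+f_{\rm free},$$
where $f_{\rm free}$ depends only on the free features and vanishes when they all do. Put $\Theta_k=\theta_k+\theta_k'$ and $\Theta_{-1}=0$. Then
$$\Theta_k+2\Theta_{k-1}=f(z_k)+f(z_k')-2\beta.$$
Dividing by $(-2)^k$ and summing over $k$ gives
$$\frac{\Theta_R}{(-2)^R}=2+\sum_{k=0}^R\frac{v(z_k)+v(z_k')-2\beta}{(-2)^k}.$$
By (12), $|\beta|\le20\eta$ and $|v(z_k)|,|v(z_k')|\le28\eta\,2^{k/2}$. The sum therefore has magnitude at most $272\eta<1$, and so $|\Theta_R|\ge2^R$.

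*The gap.* Flipping $\xi$ in a rare row changes $f$ by $\pm\Theta_R$. So the mean loss on a fresh rare row is at least $|\Theta_R|/2$. Rare rows thus contribute at least
$$\frac{\gamma C}n\cdot2^{R-1}\ge\frac{\gamma\eta}4\cdot\frac C{\sqrt{\lambda n}}$$
to $P|v|$. By Cauchy–Schwarz and (12), they contribute at most $6\eta\sqrt{m/n}\le\sqrt{C/n}$ to $P_n|v|$. On the atoms, Cauchy–Schwarz with (11) and (12) gives
$$\Big|\sum_z(p_z-\hat p_z)\,|v(z)|\Big|\le70\eta\sqrt{C/n}\le\sqrt{C/n}.$$
This proves the lemma with $\gamma_0=\gamma\eta/4$. ∎

### B.4 Proof of Theorem 5.1

If $\lambda>(\gamma_0/4)^2C$, then $C/\sqrt{\lambda n}\lesssim\sqrt{C/n}$, and Lemma B.2 suffices. Otherwise, Lemma B.3 gives a gap of at least $\gamma_0C/(2\sqrt{\lambda n})$, and we use whichever of the two instances has the larger bound. The norm and spectral claims were established in B.1. ∎
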